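# Depth and Connectivity: Sharp Exploration Thresholds for Multi-Agent Q-Learning in Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Independent Q-learners on a network reach a unique equilibrium if they explore enough. Leonte, Hussain, Huser, Belardinelli and Paccagnan showed that an exploration rate of order $d+\log N$ suffices on Erdős–Rényi and Stochastic Block networks with $N$ agents and expected degree $d$. We study how much exploration is actually needed. We assign to every bimatrix game a *depth* $\kappa$, the number of rounds of logit response that lead from uniform play to a tie. For finite depth, a rate of order $d+(\log N)^{1/(\kappa+2)}$ suffices. At constant expected degree the bound improves to $(\log N/\log\log N)^{1/(\kappa+2)}$. We prove a matching lower bound for the Sato and Shapley games and for almost every weighted potential game of finite depth. For almost every other weighted potential game, a rate independent of $N$ suffices. All the exponents $1/2,1/3,1/4,\dots$ occur with three actions. When $d\gg\log N$, we find the exact leading constant for the Sato and Shapley games.

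## 1 Introduction

Agents that learn independently in a game may cycle, behave chaotically, or settle at an outcome that depends on where they started. Such behaviour becomes more common as players are added (Sanders et al., 2018). Exploration restores convergence, but it also moves play away from Nash equilibrium. One therefore wants the smallest exploration rate that works.

Leonte et al. (2025) studied this trade-off on random networks. On an Erdős–Rényi network with edge probability $p$, their main theorem gives convergence to a unique equilibrium with probability $1-\epsilon$ when every exploration rate satisfies

$$T_k>\delta_I\Big((N-1)p+\sqrt{2(N-1)p(1-p)\log\tfrac{2N}{\epsilon}}+\tfrac23\log\tfrac{2N}{\epsilon}\Big).\tag{1}$$

Here $\delta_I$ is the payoff norm in their Lemma 1, a factor omitted from the printed theorem. They prove a similar bound for the Stochastic Block model. Condition (1) diverges with $N$ even at fixed expected degree, and it has no converse. This raises the following question:

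> *How much exploration does a given game need on a large random network?*

**Model.** We use the setting of Leonte et al. Agents follow the continuous-time Q-Learning dynamics, every edge carries the same bimatrix game, and edges are present independently. We write $\ell_N=\log N/\log\log N$.

**Contributions.** Our main result is that on sparse networks the answer is governed by the depth $\kappa\in\{0,1,\dots,\infty\}$ of the game. Theorem 1 gives an upper bound for every game and every density. At constant degree and finite depth it is $O(\ell_N^{1/(\kappa+2)})$. Theorem 2 gives a matching lower bound under a feedback condition. Theorem 3 shows that these results determine the growth of the threshold for almost every weighted potential game, and that every depth occurs. Theorem 4 treats dense networks. For the Sato and Shapley games simulated by Leonte et al., it gives the exact asymptotic threshold, which is smaller than (1) by factors of $6$ and $60$. The proofs are in the Appendix.

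### 1.1 Related Work

Leonardos et al. (2021) proved convergence in weighted zero-sum network games using a relative-entropy Lyapunov function, which we also use. For general games, Hussain et al. (2024) proved convergence when $T_k>\delta_I\rho(G)/2$, where $\rho(G)$ is the spectral radius of the network. Wang (2026) obtained the optimal constant in spectral conditions for logit fixed points by projecting onto the tangent space of the simplex.

On Erdős–Rényi graphs of constant expected degree, $\rho(G)\sim\sqrt{\ell_N}$ (Krivelevich and Sudakov, 2003). Known results therefore already improve the $\log N$ in (1) to $\sqrt{\ell_N}$, and no condition $T_k>c\rho(G)$ with $c>0$ can do better. We pass this barrier for every game of positive depth, which includes almost every symmetric game. As in the work of Krivelevich and Sudakov, we treat high-degree vertices separately. We bound quadratic forms by orienting edges, as in Hayes (2006).

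Several other ingredients have precedents. Strict payoff gaps give local stability of logit dynamics (Cianfanelli and Como, 2023), and Pinsker's inequality improves near pure strategies (Ordentlich and Weinberger, 2005). Iterated logit response appears in behavioural models (Goeree and Holt, 2004). Leonidov et al. (2019) study binary logit equilibria on stars, and Chellig et al. (2022) show that payoff bias affects best-response dynamics on random graphs. To our knowledge, the depth and its hierarchy of thresholds are new.

For dense networks we transfer global convergence through spectral concentration, as Kassabov et al. (2022) do for oscillators. Hu et al. (2019) give a mean-field model of Q-Learning, and Hommes and Ochea (2012) analyse the Hopf bifurcation of logit dynamics in rock–paper–scissors.

## 2 Background

**Game Model.** There are $N$ agents, each with $n\ge2$ actions, on an undirected graph with adjacency matrix $G$. Agent $k$ plays $x_k$ in the simplex $\Delta$ and has reward vector $r_k(x)=\sum_{l\sim k}A^{kl}x_l$.

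**Assumption 1.** There are fixed $n\times n$ matrices $A,B$ such that $(A^{kl},A^{lk})\in\{(A,B),(B,A)\}$ on every edge.

We call the choice made on each edge the assignment of *roles*.

**Solution Concepts.** Let $\sigma(z)_i=e^{z_i}/\sum_je^{z_j}$. Given exploration rates $T_k>0$, a *Quantal Response Equilibrium* (QRE) is a profile with $x_k^*=\sigma(r_k(x^*)/T_k)$ for all $k$ (McKelvey and Palfrey, 1995). One exists by Brouwer's theorem.

**Q-Learning Dynamics.** On interior profiles, the dynamics (Sato and Crutchfield, 2003) are

$$\frac{\dot x_{ki}}{x_{ki}}=r_{ki}(x)-\langle x_k,r_k(x)\rangle+T_k\sum_jx_{kj}\ln\frac{x_{kj}}{x_{ki}}.\tag{QLD}$$

**Definition 1 (Threshold).** A network game is *convergent* at given rates if it has a unique QRE and every interior trajectory tends to it. Its *threshold* $T^*$ is the infimum of all $T>0$ such that it is convergent whenever $\min_kT_k\ge T$.

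**Additional Notation.** Norms are Euclidean or spectral unless marked otherwise. Put $u=\mathbf 1/n$, $\Pi=I-\mathbf 1\mathbf 1^\top/n$ and $\Sigma(x)=\operatorname{diag}(x)-xx^\top$. Write $\hat A$ for $\Pi A\Pi$ acting on $\mathbf 1^\perp$, and set

$$b=\max\{\|A\|,\|B\|\},\qquad \delta=\|\hat A+\hat B^\top\|\le\|A+B^\top\|=\delta_I.$$

For $v\in\mathbb R^n$, $\operatorname{gap}(v)$ is the largest entry minus the second largest. The volume of a set of agents is $\operatorname{vol}U=\sum_{k\in U}\deg k$. "With high probability" (w.h.p.) refers to $N\to\infty$. In the coordinates $z_k=\Pi\ln x_k$, (QLD) reads

$$\dot z_k=\Pi r_k(x)-T_kz_k,\qquad x_k=\sigma(z_k).\tag{2}$$

## 3 Exploration Thresholds of Q-Learning in Graphs

We first define the depth and give two lemmas that hold on every graph. We then turn to random networks.

**Definition 2 (Depth).** Let $S_0=\{u\}$ and

$$K_j=\operatorname{conv}(AS_j\cup BS_j),\qquad S_{j+1}=\overline{\{\sigma(tv):t\ge0,\ v\in K_j\}}.$$

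Put $\gamma_j=\min_{K_j}\operatorname{gap}$ and $\gamma_\infty=\inf_j\gamma_j$. The *depth* $\kappa$ is the first $j$ with $\gamma_j=0$, or $\infty$ if there is none.

Thus $K_j$ contains the average rewards against neighbours who play in $S_j$, and $S_{j+1}$ contains the logit responses to these rewards. The sets are compact. Since $u\in S_1$, they increase with $j$.

**Lemma 1.** Let $x^*$ be a QRE and put $g_k=\operatorname{gap}(r_k(x^*))$. If

$$\operatorname{diag}\big(\max\{4T_k,\,2g_k/n\}\big)-\delta G$$

is positive definite, then the game is convergent and $x^*$ is globally asymptotically stable.

To locate agents with small gaps, fix $\eta,T>0$ and define the decreasing sets

$$H_0=\{k:\deg k>\eta T\},\qquad H_{j+1}=\{k\in H_0: k\text{ has more than }\eta\deg k\text{ neighbours in }H_j\}.$$

**Lemma 2.** Let $h$ be an integer with $1\le h\le\kappa$, and let $\eta$ be small enough in terms of $A,B,h$. If all $T_k\ge T$, then every QRE satisfies $g_k\ge\frac12\gamma_{h-1}\deg k$ for all $k\in H_0\setminus H_h$.

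**Discussion.** If the gaps are ignored, Lemma 1 gives the spectral condition $T_k>\delta\rho(G)/4$. Its new content is that an equilibrium payoff gap can take the place of exploration. In a sparse network, instability needs a hub with about $T^2$ neighbours, and that hub must be nearly indifferent. By Lemma 2, indifference needs $\kappa$ layers of agents with about $T$ neighbours each. The whole structure has about $T^{\kappa+2}$ vertices, and the network contains such structures only up to size about $\ell_N$.

**Erdős–Rényi and Stochastic Block Models.** Each edge is present independently with probability $p_{kl}$, and we set $d=\max\{1,N\max p_{kl}\}$. In the Stochastic Block (SB) model there is a fixed number $\mathsf C$ of equal communities, and the edge probability between communities $c,c'$ is $p_{cc'}$. The Erdős–Rényi (ER) model is the case $\mathsf C=1$. In both, $d$ is comparable to one plus the largest expected degree.

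We call an SB model *sparse* if the numbers $Np_{cc'}$ are constant and $p_{cc}>0$. We call it *dense* if $d/\log N\to\infty$ and $p_{cc'}=\pi_{cc'}d/N$ with $\pi$ fixed. In these two regimes, roles are assigned by independent fair coins.

**Lemma 3.** Let $D\ge500d$ and $D\to\infty$. Let $H$ be the set of agents of degree above $D$, and let $H^+$ consist of $H$ and its neighbours. Then w.h.p.:

- (a) every $U\subseteq H^+$ spans at most $2|U|$ edges;
- (b) every component $U$ of the graph induced on $H$ has $\operatorname{vol}U\le16\log N/\log(D/d)$.

**Theorem 1 (Sufficient exploration).** Consider any network with independent edges, where $d$ and $T$ may depend on $N$. Under either condition below, w.h.p. $T^*\le T$ simultaneously for all assignments of roles.

- (i) For a fixed integer $0\le h\le\kappa$ and a sufficiently large constant $C=C(A,B,h)$,
$$T\ge Cd\qquad\text{and}\qquad T^{h+2}\log(T/d)\ge C\log N.$$
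- (ii) $\gamma_\infty>0$ and $T>3n\delta^2d/\gamma_\infty$.

In particular, if $\kappa<\infty$ then $T^*=O(d+(\log N)^{1/(\kappa+2)})$, and $T^*=O(\ell_N^{1/(\kappa+2)})$ for bounded $d$.

A converse needs a further hypothesis, since zero-sum games have $T^*=0$ whatever their depth.

**Definition 3 (Reinforcing game).** A game of finite depth $\kappa$ is *reinforcing* if one of the following holds.

- (a) There are actions $i\ne i'$ and finitely many $x_s\in S_\kappa$, pairs $(R_s,R_s')\in\{(A,B),(B,A)\}$ and weights $\mu_s>0$ summing to one such that, with $\zeta=\mathbf e_i-\mathbf e_{i'}$:
  - (R1) the vector $v=\sum_s\mu_sR_sx_s$ is maximal exactly at $i$ and $i'$;
  - (R2) $\zeta^\top R_sx_s\ne0$ for some $s$;
  - (R3) $\lambda:=\sum_s\mu_s\zeta^\top R_s\Sigma(x_s)R_s'\zeta>0$.
- (b) $\Pi Au=\Pi Bu=0$, so that $\kappa=0$, and $\hat A\hat B$ has an eigenvalue outside $(-\infty,0]$.

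Condition (R3) says that when an indifferent hub leans towards one action, its neighbours respond in a way that favours that action.

**Theorem 2 (Necessary exploration).** Consider a reinforcing game on a sparse ER or SB network. There are constants $T_0,c>0$ such that w.h.p. the game fails to be convergent at every common rate $T\in[T_0,\,c\,\ell_N^{1/(\kappa+2)}]$. Hence w.h.p.

$$T^*=\Theta\bigg(\Big(\frac{\log N}{\log\log N}\Big)^{1/(\kappa+2)}\bigg).$$

**Theorem 3 (Classification).** Fix $n\ge2$ and $\chi>0$. In the linear space $\{(A,B):\hat B=\chi\hat A^\top\}$ of weighted potential games, Lebesgue-almost every game either is reinforcing or has $\gamma_\infty>0$. Moreover, every integer $\kappa\ge0$ is the depth of a reinforcing potential game with $n=3$ and $A=B$.

For dense networks, put $M=(A+B)/2$ and consider the mean-field equation

$$\dot y_c=-y_c+\frac1{\tau\mathsf C}\sum_{c'}\pi_{cc'}\Pi M\sigma(y_{c'}),\qquad y_c\in\mathbf 1^\perp.\tag{MF}$$

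**Theorem 4 (Dense networks).** Consider a dense ER or SB network with common rate $T=\tau d$, where $\tau>0$ is fixed.

- (i) If (MF) has a globally attracting equilibrium at which all eigenvalues of the Jacobian have negative real part, then w.h.p. the game is convergent.
- (ii) Suppose (MF) has two equilibria with invertible Jacobians, or one whose Jacobian is invertible and has an eigenvalue of positive real part. Then w.h.p. the game is not convergent.

*Remark.* The proof of Theorem 1(ii) gives $T^*\le n\delta^2m/(2\gamma_\infty)$ on every graph that can be oriented with out-degrees at most $m$. This covers Barabási–Albert networks with $m$ edges per arriving vertex, a model that Leonte et al. propose for future work.

**Implications for learning with many agents.** Whether it is enough to control the expected degree depends on the game. If $\gamma_\infty>0$, one exploration rate serves arbitrarily large populations. In a reinforcing game, a large rate $T$ starts to fail at $N=\exp(\Theta(T^{\kappa+2}\log T))$. Condition (1) certifies it only up to $N=\exp(\Theta(T))$.

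## 4 Evaluation on Benchmark Games

We now evaluate the thresholds analytically.

**Game Models.** Let $P$ be the cyclic permutation matrix with $P_{12}=P_{23}=P_{31}=1$. The Sato game has $A=\epsilon_XI+P^2-P$ and $B=\epsilon_YI+P^2-P$; we exclude the zero-sum case $\epsilon_X+\epsilon_Y=0$. The Shapley game has $A=I+\beta P^2$ and $B=P-\beta I$ with $0<\beta<1$. We also consider two-action games with $A=B$ in which action 1 is the unique best response to $u$.

**Sparse Networks.** The Sato and Shapley games satisfy Definition 3(b). Indeed, $\hat A\hat B$ has an eigenvalue with imaginary part $\sqrt3(\epsilon_X+\epsilon_Y)$ in the first and $\sqrt3(1+\beta^2)/2$ in the second.

In the two-action games, $S_1=\{x:x_1\ge1/2\}$. If action 1 is the unique best response to itself, then $S_j=S_1$ for all $j\ge1$ and $\gamma_\infty>0$. If action 2 is the unique best response to action 1, then $\kappa=1$. In that case a mixture of $u$ and $\mathbf e_1$ satisfies (R1) and (R2), and $\lambda$ is a positive multiple of $(\zeta^\top A\zeta)^2>0$.

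| Game | Depth | Threshold $T^*$ |
|---|---|---|
| Sato, Shapley | $0$ | $\Theta(\ell_N^{1/2})$ |
| Hawk–Dove with non-uniform mixed equilibrium | $1$ | $\Theta(\ell_N^{1/3})$ |
| Three-action games of Appendix F | any $\kappa\ge1$ | $\Theta(\ell_N^{1/(\kappa+2)})$ |
| Stag Hunt with a strictly risk-dominant action | $\infty$ | $O(1)$ |

**Dense Networks.** For cyclic games, Theorem 4 can be made explicit.

**Corollary 1.** Let $M=\alpha I+\alpha'(P^2-P)+\alpha''\mathbf 1\mathbf 1^\top$ with $0<\alpha\le|\alpha'|$. On a dense ER network with common rate $\tau d$, the game is w.h.p. convergent if $\tau>\alpha/3$ and w.h.p. not convergent if $\tau<\alpha/3$.

The Sato game has $(\alpha,\alpha')=(\frac{\epsilon_X+\epsilon_Y}2,1)$, and the Shapley game has $(\alpha,\alpha')=(\frac{1-3\beta}4,\frac{\beta-1}4)$. Leonte et al. take $\epsilon_X=0.5$, $\epsilon_Y=-0.3$ and $\beta=0.2$. In both games the transition then occurs at $d/30$, whereas (1) requires about $0.2d$ and $2d$ respectively.

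## 5 Conclusion

Spectral conditions treat every high-degree agent as a source of instability. On sparse networks only the nearly indifferent ones matter, and the depth measures how large a structure is needed to produce one. This gives matching upper and lower bounds on the exploration rate for all reinforcing games.

**Future Work.** We have not determined the sparse threshold for general non-reinforcing games, or matching lower bounds when $1\ll d\lesssim\log N$. The lower bounds concern a common rate and do not exclude rates adapted to each agent's degree. The discrete-time algorithm needs a separate analysis.

# Appendix

Appendix A collects standard facts. Appendices B and C prove Lemmas 1–3, and Appendices D–G prove Theorems 1–4 and Corollary 1.

## A Preliminaries

**Softmax.** The Jacobian $D\sigma(z)=\Sigma(x)$, where $x=\sigma(z)$, is positive semidefinite and annihilates $\mathbf 1$. Its trace is $1-\|x\|^2\le2(1-\max_ix_i)$. Hence

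$$\|D\sigma(z)\|\le\min\{1,\,2ne^{-\operatorname{gap}(z)}\}.\tag{3}$$

The map $\Sigma$ is 3-Lipschitz on $\Delta$. The function $\operatorname{gap}$ is 2-Lipschitz and positively homogeneous.

**Orientations.** Suppose a graph has an orientation with out-degrees at most $m$. Summing $2a_ka_l\le\theta a_k^2+a_l^2/\theta$ over the edges $k\to l$ gives

$$a^\top Ga\le\sum_k\Big(\theta m+\frac{\deg k}\theta\Big)a_k^2\qquad(\theta>0).\tag{4}$$

Such an orientation exists if every vertex set $U$ spans at most $m|U|/2$ edges. To find it, repeatedly remove a vertex of least degree and direct its remaining edges outwards.

**Edge counts.** A sum of independent Bernoulli variables with mean at most $\mu$ reaches $t$ with probability at most $(e\mu/t)^t$. Therefore

$$\Pr(\text{some set of $s$ agents spans at least $t$ edges})\le\Big(\frac{eN}s\Big)^s\Big(\frac{es^2d}{2Nt}\Big)^t.\tag{5}$$

**Instability.** Suppose the Jacobian of (2) at a QRE has an eigenvalue of positive real part. By the centre-stable manifold theorem (Shub, 1987, Theorem III.7), the initial conditions attracted to that QRE form a null set. The game is then not convergent.

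## B Proof of Lemma 1

Put $V(x)=\sum_k\mathrm{KL}(x_k^*\|x_k)$, $\xi_k=x_k-x_k^*$ and $a_k=\|\xi_k\|$. Along (QLD), $\dot V=\sum_k\langle\xi_k,r_k(x)-T_k\ln x_k\rangle$. The vector $r_k(x^*)-T_k\ln x_k^*$ is a multiple of $\mathbf 1$, so

$$\dot V=\sum_k\langle\xi_k,r_k(x)-r_k(x^*)\rangle-\sum_kT_kJ_k,\qquad J_k=\langle\xi_k,\ln x_k-\ln x_k^*\rangle.$$

This is the identity in Lemma 4.2 of Leonardos et al. (2021). Since $\xi_k\perp\mathbf 1$, an edge $\{k,l\}$ contributes at most $\delta a_ka_l$ to the first sum. That sum is thus at most $\frac\delta2a^\top Ga$.

We bound $J_k$ in two ways. It is the sum of the two relative entropies between $x_k$ and $x_k^*$, so Pinsker's inequality gives $J_k\ge\|\xi_k\|_1^2\ge2a_k^2$. The last step again uses $\xi_k\perp\mathbf 1$.

Next, label a best action of agent $k$ at $x^*$ as 1. For $i\ne1$ we have $x_{ki}^*\le e^{-g_k/T_k}$. By concavity, the chord of $\ln$ between $x_{ki}^*$ and $x_{ki}\le1$ has slope at least

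$$\frac{-\ln x_{ki}^*}{1-x_{ki}^*}\ge\frac{g_k}{T_k}.$$

The term $i=1$ of $J_k$ is nonnegative, and $\xi_{k1}^2\le(n-1)\sum_{i\ne1}\xi_{ki}^2$. Hence $T_kJ_k\ge g_k\sum_{i\ne1}\xi_{ki}^2\ge g_ka_k^2/n$.

Combining these bounds,

$$\dot V\le-\tfrac12a^\top\Big(\operatorname{diag}(\max\{4T_k,2g_k/n\})-\delta G\Big)a\le-c\|x-x^*\|^2$$

for some $c>0$. The sublevel sets of $V$ are compact subsets of the interior, so Lyapunov's theorem gives global asymptotic stability. Every QRE is a rest point and must therefore equal $x^*$. ∎

## C Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Put $\gamma=\gamma_{h-1}>0$. Suppose $v\in K_{h-1}$ and $\|w-v\|\le\gamma/4$. Every point of the segment $[v,w]$ has gap at least $\gamma/2$. By (3), for all $t\ge0$,

$$\|\sigma(tw)-\sigma(tv)\|\le2nte^{-t\gamma/2}\|w-v\|\le\frac{2n}\gamma\|w-v\|.\tag{6}$$

Define $c_0=b$ and $c_{j+1}=\max\{b,\,2nb(c_j+2)/\gamma\}$. Take $\eta$ so small that $b(c_j+2)\eta\le\gamma/4$ for all $j<h$. We prove by induction on $j\le h$ that

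$$k\notin H_j\ \Longrightarrow\ \operatorname{dist}(x_k^*,S_j)\le c_j\eta.\tag{7}$$

If $k\notin H_0$, then $\|r_k\|/T_k\le b\eta$, so $\|x_k^*-u\|\le b\eta$. This proves (7) for such agents at every level, and in particular for $j=0$.

Now assume (7) for some $j<h$, and let $k\in H_0\setminus H_{j+1}$. At most an $\eta$ fraction of its neighbours lie in $H_j$. Replace their strategies by $u$, and replace each other neighbour's strategy by a nearest point of $S_j$. The resulting average reward lies in $K_j$, so

$$\operatorname{dist}\big(r_k(x^*)/\deg k,\ K_j\big)\le b(c_j+2)\eta\le\gamma/4.\tag{8}$$

Applying (6) with $t=\deg k/T_k$ proves (7) for $j+1$. Finally, (8) with $j=h-1$ gives $g_k\ge\frac\gamma2\deg k$ on $H_0\setminus H_h$. ∎

*Proof of Lemma 3.* (a) We have $\mathbb E\,e^{\deg k}\le e^{2d}$, and $1+x\le(1+D)e^{x-D}$ for $x>D$. Thus

$$\mathbb E|H^+|\le\sum_k\mathbb E\big[(1+\deg k)\,1_{\{\deg k>D\}}\big]\le N(1+D)e^{-D/2}.$$

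By Markov's inequality, $|H^+|\le N/D^3$ w.h.p. For $s\le N/D^3$ and $t=2s$, the bound (5) equals $(e^3d^2s/(16N))^s\le(2/D)^s$. Its sum over $s\ge1$ tends to zero, which proves (a).

(b) Assume (a). Let $U^+$ consist of the component $U$ and its neighbours, and put $m=|U^+|$. Every edge meeting $U$ lies within $U^+$, so

$$D|U|\le\operatorname{vol}U\le4m.$$

Take a spanning tree of $U$ and attach each vertex of $U^+\setminus U$ as a leaf. This gives a tree on $m$ vertices with at most $s=\lfloor4m/D\rfloor$ non-leaves, where $1\le s\le m$.

A Prüfer code lists only non-leaves. A given set of $m$ vertices therefore carries at most $\binom mss^{m-2}\le2^m(4m/D)^m$ such trees. Their expected number in the network is at most

$$\Big(\frac{eN}m\Big)^m\Big(\frac{8m}D\Big)^m\Big(\frac dN\Big)^{m-1}\le N\Big(\frac{8ed}D\Big)^m\le N\Big(\frac dD\Big)^{m/2},$$

because $(8e)^2<500$. The sum over $m\ge4\log N/\log(D/d)$ is at most $2/N$. Since $\operatorname{vol}U\le4m$, (b) follows. ∎

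## D Proof of Theorem 1

Both parts use $\max\{4T_k,2g_k/n\}\ge2T+g_k/n$, which holds when $T_k\ge T$.

**Part (i).** Fix $\eta\in(0,1)$ with $5\delta\eta\le1$, and small enough for Lemma 2 if $h\ge1$. Put $D=\eta T$. The hypotheses force $T\to\infty$. For large $C$ they also give $D\ge500d$ and $\log(D/d)\ge\frac12\log(T/d)$. We work on the event of Lemma 3, with $H=H_0$. This event does not depend on the roles or the individual rates. Fix any QRE.

*Degrees in $H_h$.* Let $U$ be a component of the graph induced on $H_0$, and put $U_j=U\cap H_j$. Each $k\in U_{j+1}\subseteq U_j$ has more than $\eta\deg k$ neighbours in $U_j$, while $U_j$ spans at most $2|U_j|$ edges. Hence

$$\eta\operatorname{vol}U_{j+1}\le4|U_j|\le\frac4{\eta T}\operatorname{vol}U_j.$$

Iterating and applying Lemma 3(b), every $k\in H_h$ satisfies

$$\deg k\le\Big(\frac4{\eta^2T}\Big)^h\frac{32\log N}{\log(T/d)}\le\frac{32(4/\eta^2)^h}C\,T^2.\tag{9}$$

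*The quadratic form.* The edges with no end in $H_0$ form a graph of maximum degree at most $\eta T$. They contribute at most $\eta T\|a\|^2$ to $a^\top Ga$. By Lemma 3(a), the other edges can be oriented with out-degrees at most 4. Applying (4) to them with $\theta=\eta T$ gives

$$\delta\,a^\top Ga\le\sum_k\Big(T+\frac{\delta\deg k}{\eta T}\Big)a_k^2.$$

By Lemma 1, it remains to check that $\delta\deg k/(\eta T)<T+g_k/n$ for every $k$.

- If $k\notin H_0$, the left side is at most $\delta$, which is below $T$ for large $N$.
- If $k\in H_0\setminus H_h$, then $h\ge1$. By Lemma 2, the left side is at most $g_k/n$ once $T\ge2n\delta/(\eta\gamma_{h-1})$.
- If $k\in H_h$, the left side is below $T$ by (9), provided $C$ is large.

**Part (ii).** If $\delta=0$, Lemma 1 applies directly, so let $\delta>0$. The set $K=\overline{\bigcup_jK_j}$ is compact and convex, and $\operatorname{gap}\ge\gamma_\infty$ on it. By continuity, $A\sigma(tv)$ and $B\sigma(tv)$ lie in $K$ whenever $v\in K$ and $t\ge0$.

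Take one vector $v_k\in K$ for each non-isolated agent. The map

$$v_k\longmapsto\frac1{\deg k}\sum_{l\sim k}A^{kl}\sigma\Big(\frac{\deg l}{T_l}v_l\Big)$$

sends this product of copies of $K$ into itself, so it has a fixed point. Set $x_k^*=\sigma(v_k\deg k/T_k)$, and let isolated agents play $u$. This is a QRE with $g_k\ge\gamma_\infty\deg k$ for all $k$.

Suppose the graph has an orientation with out-degrees at most $m$. Then (4) with $\theta=n\delta/\gamma_\infty$ gives

$$\delta\,a^\top Ga\le\sum_k\Big(\frac{n\delta^2m}{\gamma_\infty}+\frac{g_k}n\Big)a_k^2,$$

so Lemma 1 applies when $T>n\delta^2m/(2\gamma_\infty)$.

For the random network, use (5) with $t=3ds$. Since $d\ge1$, the bound is at most $(eN/s)^s(es/(6N))^{3s}\le(s/N)^23^{-s}$. Its sum over $s$ tends to zero. Hence $m=6d$ is admissible w.h.p. ∎

## E Proof of Theorem 2

For every large $T$ we construct a tree with $O(T^{\kappa+2})$ vertices that is not convergent at the common rate $T$. The game decouples over components, so the next lemma then gives the lower bound. The upper bound is Theorem 1(i).

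**Lemma 4.** In a sparse SB model, w.h.p. every tree with at most $\ell_N/3$ vertices, with every assignment of roles, occurs as a component.

*Proof.* Fix such a tree with $m$ vertices. Then $m^m\le N^{1/3}$ and $e^{O(m)}=N^{o(1)}$. Let $X$ count the $m$-subsets of the first community that form a component isomorphic to it, roles included. We have

$$\mathbb EX\ge\binom{N/\mathsf C}m\Big(\frac{p_{11}}2\Big)^{m-1}\Big(1-\frac dN\Big)^{mN}\ge Ne^{-O(m)}m^{-m}\ge N^{2/3-o(1)}.$$

Distinct intersecting sets cannot both be components. For disjoint sets, the two events share only the requirement that the $m^2$ edges between them be absent. Their joint probability is thus $(1-p_{11})^{-m^2}$ times the product of their probabilities. Chebyshev's inequality gives

$$\Pr(X=0)\le1/\mathbb EX+O(m^2/N)\le N^{-2/3+o(1)}.$$

There are at most $\sum_{m\le\ell_N/3}2^{m-1}m^{m-2}\le N^{1/3+o(1)}$ trees with roles, so a union bound completes the proof. ∎

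### E.1 Games satisfying Definition 3(b)

Take a star with $m$ leaves whose centre receives $A$ on every edge. The uniform profile is a QRE. On perturbations that are equal across leaves, the linearisation of (2) is

$$\begin{pmatrix}-TI&m\hat A/n\\ \hat B/n&-TI\end{pmatrix}.$$

Let $\omega\notin(-\infty,0]$ be an eigenvalue of $\hat A\hat B$. The matrix above has the eigenvalue $-T+\sqrt{m\omega}/n$, where $\operatorname{Re}\sqrt\omega>0$. Its real part is positive once $m>(nT/\operatorname{Re}\sqrt\omega)^2$. This gives a non-convergent tree with $O(T^2)$ vertices.

### E.2 Games satisfying Definition 3(a)

A *branch* is a rooted tree with roles assigned. It is *forced by* $w\in\mathbb R^n$ if $w$ is added to the rewards of its root.

**Lemma 5.** Let $x\in S_j$ and $\varepsilon>0$. There is $L$ such that, for every large $T$, some branch of height at most $j$, with at most $LT$ children per vertex, has the following property. At the common rate $T$, it has a unique QRE under every forcing $w$. The root strategy $f(w)$ is smooth, and for $\|w\|\le b$,

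$$\|f(w)-x\|\le\varepsilon,\qquad\|T\,Df(w)-\Sigma(x)\|\le4\varepsilon.$$

*Proof.* Consider any branch with at most $LT$ children per vertex, and let $W=(A^{kl})$ be its block payoff matrix. Orienting edges towards the root, (4) gives $\|W\|\le b\rho(G)\le2b\sqrt{LT+1}$. By (3), the joint logit response is a contraction for large $T$. The QRE is therefore unique, and it is smooth in $w$ by the implicit function theorem.

Let $\boldsymbol\Sigma$ be block diagonal with blocks $\Sigma(x_k^*)$. Then $T\,Df(w)$ is the root block of $(I-\boldsymbol\Sigma W/T)^{-1}\boldsymbol\Sigma$, which equals $\Sigma(f(w))+O(T^{-1/2})$. So for large $T$ the second estimate follows from the first.

We prove the first by induction on $j$. For $j=0$, a single vertex has $f(w)=\sigma(w/T)\to u$. For $x\in S_{j+1}$, choose $t\ge0$ and a finite convex combination $v=\sum_s\nu_sR_sx_s\in K_j$ with $\|\sigma(tv)-x\|\le\varepsilon/2$. Choose $\varepsilon'>0$ with $tb\varepsilon'\le\varepsilon/4$.

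Attach to a new root $\lfloor t\nu_sT\rfloor$ copies of the branch for $(x_s,\varepsilon')$, giving the new root the matrix $R_s$. In the QRE, each copy is forced by a vector of norm at most $b$, so its root plays within $\varepsilon'$ of $x_s$. The reward of the new root, divided by $T$, is then within $tb\varepsilon'+O(1/T)$ of $tv$. Since $\sigma$ is 1-Lipschitz, the estimate follows. ∎

Now take the data of Definition 3(a) and fix a small $\varepsilon>0$. Below, the constants in $O(\varepsilon)$ depend only on these data and the game, and $T$ is large in terms of $\varepsilon$.

Let $f_s$ be given by Lemma 5 for $x_s$. Put $\phi_s(y)=f_s(R_s'y)$ and $\bar y=(\mathbf e_i+\mathbf e_{i'})/2$. Uniformly over $y\in\Delta$,

$$\phi_s(y)=x_s+O(\varepsilon),\qquad T\big(\phi_s(y)-\phi_s(\bar y)\big)=\Sigma(x_s)R_s'(y-\bar y)+O(\varepsilon).\tag{10}$$

By (R1), $\sum_s\mu_s\zeta^\top R_s\phi_s(\bar y)=O(\varepsilon)$. By (R2), we can change one weight by $O(\varepsilon)$ to obtain positive weights $\mu_s'$ for which this sum is exactly zero.

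Put $\Gamma=12/\lambda$. Attach $N_s=\lfloor\Gamma T^2\mu_s'\rfloor$ copies of branch $s$ to a hub, giving the hub the matrix $R_s$. This tree has $O(T^{\kappa+2})$ vertices. Its QREs correspond to the fixed points $y=\sigma(Z(y))$, where

$$Z(y)=\frac1T\sum_sN_sR_s\phi_s(y).$$

The choice of weights gives $\zeta^\top Z(\bar y)=O(1/T)$. Together with (10), this yields

$$Z(y)=\Gamma T\big(v+O(\varepsilon)\big),\qquad\zeta^\top Z(y)=\Gamma\sum_s\mu_s\zeta^\top R_s\Sigma(x_s)R_s'(y-\bar y)+O(\varepsilon).\tag{11}$$

Consider the disjoint, nonempty, compact convex sets

$$Y_\pm=\{y\in\Delta:\ y_i+y_{i'}\ge1-\varepsilon,\ \ \pm\zeta^\top y\ge1/2\}.$$

By (R1) and the first part of (11), $\sigma(Z(y))$ puts mass $1-o(1)$ on $\{i,i'\}$ as $T\to\infty$, uniformly in $y$. For $y\in Y_\pm$ we have $y-\bar y=\frac12(\zeta^\top y)\zeta+O(\varepsilon)$. The second part of (11) then gives

$$\pm\zeta^\top Z(y)\ge\Gamma\lambda/4-O(\varepsilon)\ge2.$$

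Consequently $\pm\zeta^\top\sigma(Z(y))\ge(1-o(1))\tanh1>1/2$. Thus $\sigma\circ Z$ maps each of $Y_+$ and $Y_-$ into itself. Brouwer's theorem gives two distinct QREs, so the tree is not convergent. ∎

## F Proof of Theorem 3

**Generic games.** Write $A=Au\mathbf 1^\top+A\Pi$, and likewise for $B$. The constraint $\hat B=\chi\hat A^\top$ involves only $(A\Pi,B\Pi)$ and leaves $(Au,Bu)$ free. After discarding a null set, we may assume that:

- $\hat A$ is invertible;
- each of $Au$ and $Bu$ has distinct entries;
- no point of the segment $K_0$ has three equal entries.

Each term $\zeta^\top R\Sigma(x)R'\zeta$ in (R3) equals $\chi^{\pm1}(R^\top\zeta)^\top\Sigma(x)(R^\top\zeta)\ge0$. For $(R,x)=(A,u)$ it equals $\chi\|\hat A^\top\zeta\|^2/n>0$, and also $\zeta^\top Au\ne0$. To show that a game is reinforcing, it therefore suffices to find a combination satisfying (R1) in which $Au$ has positive weight. If $\kappa=0$, a tie in $K_0$ provides one.

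Suppose $\kappa\ge1$. By connectedness, one action, say 1, is best throughout $K_0$. Define the concave function $\psi(v)=v_1-\max_{i>1}v_i$, and put $m_j=\min_{K_j}\psi$ and $m_\infty=\inf_jm_j$. Each $K_j$ is connected and contains $K_0$, so $\gamma_j=\max\{m_j,0\}$.

We claim that almost everywhere $m_j\ne0$ for all $j\le\infty$. Keep $(Au,Bu)$ fixed and multiply $(A\Pi,B\Pi)$ by $\theta>0$. For $\theta<\theta'$, $\nu=\theta/\theta'$ and $R\in\{A,B\}$, the resulting matrices satisfy

$$R_\theta x=\nu R_{\theta'}x+(1-\nu)Ru\qquad(x\in\Delta).$$

Induction on $j$ gives $S_j(\theta)\subseteq S_j(\theta')$ and $K_j(\theta)\subseteq\nu K_j(\theta')+(1-\nu)K_0\subseteq K_j(\theta')$. By concavity,

$$m_j(\theta)\ge\nu\,m_j(\theta')+(1-\nu)m_0\qquad(j\le\infty).$$

Since $m_0>0$, each $m_j$ vanishes for at most one $\theta$. Omitting the closures in Definition 2 does not change the infimum defining $m_j$. So $m_j$ is an infimum of continuous functions of $(A,B)$ and is measurable. Fubini's theorem in polar coordinates proves the claim.

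Hence almost everywhere either $\gamma_\infty>0$, or $\kappa<\infty$ and $m_\kappa<0$. Consider the second case. The set $S_\kappa$ contains the curve $\sigma(tAu)$, $t\ge0$. This curve affinely spans the simplex, because the functions $e^{t(Au)_i}$ are linearly independent. As $\hat A$ is invertible, the convex set $\Pi K_\kappa$ has nonempty interior in $\mathbf 1^\perp$, and that interior is dense in it.

Choose interior points with $\psi>0$ and $\psi<0$. Vectors with three equal entries lie in finitely many subspaces of codimension two, so after a perturbation the segment joining the two points avoids them. A zero $v$ of $\psi$ on this segment has exactly two maximal entries. Since $v$ is interior, $v=\mu\Pi Au+(1-\mu)v'$ for some $\mu\in(0,1)$ and $v'\in\Pi K_\kappa$. Adding a multiple of $\mathbf 1$ does not affect (R1), so this gives the required combination.

**Every depth occurs.** For $\kappa=0$, the game $A=B=I$ satisfies Definition 3(b). For $\kappa\ge1$, take $c>0$ and

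$$A=B=\begin{pmatrix}0&0&0\\-2c/5&3c/5&-2c/5\\-1&-1&-1\end{pmatrix},\qquad Ax=\big(0,\ c(x_2-\tfrac25),\ -1\big)^\top.$$

The matrix $\hat A=c\,\Pi\mathbf e_2\mathbf e_2^\top\Pi$ is symmetric, so this is a potential game.

For $\theta>0$, the largest probability of action 2 in a logit response to $(0,-\theta,-1)$ is

$$F(\theta)=\sup_{t\ge0}\frac1{1+e^{t\theta}+e^{t(\theta-1)}}=\begin{cases}\big(1+\theta^{-\theta}(1-\theta)^{\theta-1}\big)^{-1},&\theta\le1/2,\\[2pt]1/3,&\theta\ge1/2.\end{cases}$$

Set $F=1/2$ on $(-\infty,0]$. Then $F$ is continuous and nonincreasing. Define $s_0=1/3$ and $s_{j+1}=F(c(2/5-s_j))$. These numbers are continuous in $c$ and nondecreasing in $j$. By induction, $s_j=\max_{x\in S_j}x_2$ up to and including the first $j$ with $s_j\ge2/5$. That index is the depth.

For small $c$ we have $s_0<2/5<s_1$. For $c\ge15/2$, all $s_j$ equal $1/3$. So for $j\ge1$ the number $c_j=\sup\{c:s_j\ge2/5\}$ is positive and finite. At $c=c_j$ we have $s_j\ge2/5$, and hence $s_{j+1}=1/2$. For $c$ slightly above $c_j$, it follows that $s_j<2/5<s_{j+1}$.

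Thus every $\kappa\ge1$ occurs with $s_\kappa>2/5$. Mix $u$ with a point of $S_\kappa$ whose second coordinate exceeds $2/5$, so that the mean second coordinate is $2/5$. The resulting reward vector is $(0,0,-1)$, which gives (R1). With $\zeta=\mathbf e_1-\mathbf e_2$ we have $\zeta^\top Au=c/15$, which gives (R2). Finally, $\zeta^\top A\Sigma(x)A\zeta=c^2x_2(1-x_2)$ gives (R3). ∎

## G Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* Let $W=(A^{kl})$ be the block payoff matrix, with zero blocks on non-edges. Let $\overline W$ have block $p_{cc'}M$ at $(k,l)$ for $k\in c$ and $l\in c'$, including $k=l$. Then $\|\overline W-\mathbb EW\|\le b$.

The matrix $W-\mathbb EW$ is a sum, over pairs of agents, of independent centred matrices $X$ with $\|X\|\le2b$. Both $\|\sum\mathbb EXX^\top\|$ and $\|\sum\mathbb EX^\top X\|$ are at most $b^2d$. The matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) gives

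$$\Pr(\|W-\mathbb EW\|\ge t)\le2nN\exp\Big(-\frac{t^2/2}{b^2d+2bt/3}\Big).$$

So w.h.p. $\|W-\overline W\|/T\le\varepsilon$ for some $\varepsilon=\varepsilon_N\to0$. We work on this event with the norm $\|z\|_N^2=N^{-1}\sum_k\|z_k\|^2$. All constants below are independent of $N$.

After rescaling time, (2) becomes $\dot z=\Phi(z)=-z+T^{-1}\Pi W\sigma(z)$, where $\Pi$ and $\sigma$ act agent by agent. Define $\bar\Phi$ in the same way with $\overline W$. Uniformly in $z$,

$$\|\Phi(z)-\bar\Phi(z)\|_N\le\varepsilon,\qquad\|D\Phi(z)-D\bar\Phi(z)\|\le\varepsilon.$$

The blocks of $\overline W/T$ are $O(1/N)$. Each agent's component of $(D\bar\Phi(z)-D\bar\Phi(z'))\xi$ therefore has norm at most

$$O(1/N)\sum_l\|z_l-z_l'\|\,\|\xi_l\|=O(\|z-z'\|_N\|\xi\|_N).$$

So $D\bar\Phi$ is Lipschitz uniformly in $N$.

Let $E$ be the space of profiles that are constant on communities. The restriction of $\bar\Phi$ to $E$ is (MF). At an equilibrium $y^*\in E$ with mean-field Jacobian $J_0$, we have $J:=D\bar\Phi(y^*)=J_0\oplus(-I)$ on $E\oplus E^\perp$. On the closed ball $\mathcal B_\eta$ of radius $\eta$ about $y^*$,

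$$\|D\Phi-J\|=O(\eta+\varepsilon),\qquad\|\Phi(y^*)\|_N\le\varepsilon.\tag{12}$$

(i) Choose $Q_0\succ0$ with $Q_0J_0+J_0^\top Q_0=-2I$, and put $Q=Q_0\oplus I$. By (12), for a small fixed $\eta$ and large $N$, we have $Q\,D\Phi+D\Phi^\top Q\preceq-I$ on $\mathcal B_\eta$. The ball is convex, so any two trajectories that remain in it approach each other exponentially.

We show that every trajectory eventually remains in $\mathcal B_\eta$. Write $z=y+\xi$ with $y\in E$ and $\xi\in E^\perp$. Then

$$\dot\xi=-\xi+O(\varepsilon),\qquad\dot y=\bar\Phi(y)+O(\|\xi\|_N+\varepsilon),\qquad\dot y=-y+O(1).$$

For all late times, $\|\xi\|_N=O(\varepsilon)$ and $y$ lies in a fixed compact set. A globally asymptotically stable equilibrium attracts compact sets uniformly. So there is $t_0$ such that the time-$t_0$ flow of (MF) takes this set within $\eta/2$ of $y^*$. Grönwall's inequality on $[t-t_0,t]$ gives $\|z(t)-y^*\|_N\le\eta/2+O(\varepsilon)\le\eta$ for all late $t$, once $N$ is large.

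Hence all trajectories approach one another. Taking one of them to be a QRE proves (i).

(ii) Suppose $J_0$ is invertible. By (12), for any sufficiently small $\eta$ and large $N$, the map $z\mapsto z-J^{-1}\Phi(z)$ is a contraction of $\mathcal B_\eta$ into itself. Its fixed point $z^*$ is a QRE. Two such mean-field equilibria give disjoint balls and hence two QREs.

Suppose in addition that $J_0$ has an eigenvalue of positive real part. Enclose it in a circle that lies in the open right half-plane and avoids the spectrum of $J_0$. On this circle the resolvent of $J$ is bounded uniformly in $N$. By (12), for small $\eta$ and large $N$, no eigenvalue meets the circle as we move linearly from $J$ to $D\Phi(z^*)$. So $D\Phi(z^*)$ has an eigenvalue inside it, and the game is not convergent. ∎

*Proof of Corollary 1.* Here (MF) is planar, and $y=0$ is an equilibrium with eigenvalues $-1+(\alpha\pm\mathrm i\sqrt3\,\alpha')/(3\tau)$. For $\tau<\alpha/3$, Theorem 4(ii) applies.

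Let $\tau>\alpha/3$, so that $0$ is linearly stable. We first show that it is the only equilibrium. Exchanging two actions if necessary, assume $\alpha'\ge\alpha$. At an equilibrium with $x=\sigma(y)$, the differences $x_i-x_j$ and $(Mx)_i-(Mx)_j$ have the same sign. By cyclic symmetry, assume that $x_3$ is smallest. Then

$$(Mx)_1-(Mx)_2=(\alpha-\alpha')(x_1-x_3)-(\alpha+\alpha')(x_2-x_3)\le0,$$

so $x_2$ is largest. It follows that

$$(Mx)_3-(Mx)_1=(\alpha'-\alpha)(x_2-x_3)+(\alpha+\alpha')(x_2-x_1)\ge0,$$

so $x_3=x_1$. The last display must then vanish, which forces $x_2=x_1$. Thus $x=u$ and $y=0$.

The divergence of (MF) is

$$-2+\frac\alpha\tau(1-\|x\|^2)\le-2+\frac{2\alpha}{3\tau}<0,$$

so Bendixson's criterion excludes periodic orbits. Forward trajectories are bounded. By the Poincaré–Bendixson theorem, every limit set therefore contains $0$, and local asymptotic stability gives convergence to $0$. Theorem 4(i) applies. ∎
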